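# Sharp limits on the size and sparsity of unique three-way decompositions with linearly dependent loadings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far uniqueness conditions can reach for real PARALIND and CONFAC decompositions whose component matrices have full column rank. Let these matrices have $p,q,r\ge2$ columns, and let $\mu=pqr-p^2-q^2-r^2$. For every size with $\mu>0$, we construct a CONFAC model with $p+q+r-2$ terms in which each component matrix is identified up to one scalar. No CONFAC model with fewer terms has this property. A PARALIND model with three essentially unique component matrices exists if and only if $\mu\ge-4$, apart from an explicit infinite family of exceptions that starts with $2\times3\times3$ and $3\times18\times47$. For arrays whose second and third modes have sizes $J,K\ge3$, we also find the exact maximal number of columns of an essentially unique first component matrix of full column rank. For $J=K=n$ it is $n^2-2$, while the condition of Stegeman and de Almeida cannot hold beyond $n^2-n+1$.

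**Keywords:** PARALIND, CONFAC, constrained Tucker3, uniqueness, sparse core array, castling transform.

**AMS subject classifications:** 15A69, 15A22, 62H25

## 1 Introduction

The Candecomp/Parafac (CP) decomposition writes a three-way array as a sum of $R$ outer products of vectors. It goes back to Hitchcock [11], and became a tool of data analysis through Carroll and Chang [4] and Harshman [10]. Its terms are unique under the well-known condition of Kruskal [14].

In the PARALIND model of Bro et al. [2], the vectors obey prescribed linear dependencies. They are the columns of $A\Psi$, $B\Phi$ and $C\Omega$. The component matrices $A$ ($I\times p$), $B$ ($J\times q$) and $C$ ($K\times r$) are unknown, while the constraint matrices $\Psi$, $\Phi$ and $\Omega$ are fixed and have $R$ columns. The fitted array has the Tucker3 form

$$(A,B,C)\cdot\underline G=\sum_{i,j,k}g_{ijk}\,(a_i\circ b_j\circ c_k),\qquad \underline G=\sum_{t=1}^R\psi_t\circ\phi_t\circ\omega_t. \tag{1.1}$$

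We call $\underline G$ the core and $(p,q,r)$ the size of the model. In the CONFAC model of de Almeida, Favier and Mota [1], the columns of the constraint matrices are unit vectors. The core then has nonnegative integer entries with sum $R$.

Stegeman and de Almeida [20] extended a method of Jiang and Sidiropoulos [12] to obtain a sufficient condition for the essential uniqueness of one component matrix. Further conditions are due to Guo et al. [9] and Stegeman and Lam [21]; see Favier and de Almeida [7] for an overview. It is shown in [20], by means of a result of Kiers, Ten Berge and Rocci [13], that their condition is not necessary. It is also observed there that the constraints can remove some of the scaling and permutation freedom of CP.

This raises two questions. For which sizes can any uniqueness condition hold at all? And how many terms does it take to remove all freedom, except one scalar per component matrix? The answers depend on

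$$\mu=\mu(p,q,r)=pqr-p^2-q^2-r^2. \tag{1.2}$$

Assume that the component matrices have full column rank. Our main result is that, for $\mu>0$, exactly $p+q+r-2$ CONFAC terms are needed. We also find all sizes that admit an essentially unique real PARALIND model.

The role of $\mu$ is known in invariant theory. Symmetries of generic complex arrays were studied by Elashvili [6], Sato and Kimura [18] and Popov [15]. Bryan, Reichstein and Van Raamsdonk [3], Venturelli [22], and Derksen, Makam and Walter [5] show that generic behavior changes at $\mu=-4$. It follows from this literature that a generic core with $\mu>0$ has only scalar symmetries. Sauerwein et al. [19] give examples for some sizes with equal dimensions. We take the castling transform and the reduction of sizes in Section 3 from this line of work.

A generic core, however, has $pqr$ nonzero entries. Our contribution is an explicit core with the least possible number of nonzero entries for every size with $\mu>0$, together with the real classification at $\mu=-4$ and its consequence for a single component matrix. The closest sparse constructions that we know are the tree modules of Ringel [16] and Weist [23]. When these are read as three-way arrays, only two of the three modes may be transformed.

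Sections 2 and 3 contain definitions and tools. The main result is proven in Section 4 and illustrated in Section 5. Section 6 classifies the sizes that allow uniqueness, and Section 7 treats a single component matrix. We close with a discussion in Section 8.

## 2 Essential uniqueness and symmetries of the core

All arrays are real and all cores are nonzero. An *alternative* for $(A,B,C)$ is a triplet with the same fitted array (1.1). A matrix is *monomial* if it is a permutation matrix times a nonsingular diagonal matrix. As in [20], $A$ is *essentially unique* if every alternative has $\bar A=AS$ with $S$ monomial.

Two cores are *equivalent* if one equals $(S,T,U)\cdot\underline G$, where $\underline G$ is the other and $S,T,U$ are nonsingular. A *symmetry* of $\underline G$ is a nonsingular triplet with $(S,T,U)\cdot\underline G=\underline G$. A core is *concise* if its slices are linearly independent in each mode. The following is contained in Proposition 3.3 and equation (4.2) of [20].

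**Lemma 2.1** *If $\underline G$ is concise and $A,B,C$ have full column rank, then the alternatives are the triplets $(AS,BT,CU)$ with $(S,T,U)$ a symmetry of $\underline G$.*

**Proof.** The mode-1 vectors of the fitted array span the column space of $A$. Hence $\bar A=AS$ with $S$ nonsingular, and likewise in the other modes. Now apply left inverses of $A$, $B$ and $C$. □

**Definition 2.2** *A core is* unique *if each of its symmetries consists of three monomial matrices. It is* rigid *if each of its symmetries consists of three scalar matrices.*

Rigidity is invariant under equivalence, but uniqueness depends on the bases.

A *generator* of $\underline G$ is a triplet $(\dot S,\dot T,\dot U)$ such that $(e^{t\dot S},e^{t\dot T},e^{t\dot U})$ is a symmetry for all $t$. In terms of the $p\times q$ frontal slices $G_k$, this means

$$\dot S\,G_k+G_k\,\dot T^T+\sum_l\dot u_{kl}\,G_l=0,\qquad k=1,\dots,r. \tag{2.1}$$

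We call a generator *neutral* if it is nonzero and all eigenvalues of its three matrices have real part zero.

**Lemma 2.3** *A unique core has no neutral generator. A core without a neutral generator is concise.*

**Proof.** If $e^{t\dot S}$ is monomial for all $t$, then $\dot S$ is diagonal. A real diagonal matrix with imaginary eigenvalues is zero. This gives the first claim. For the second, suppose $\sum_l\lambda_lG_l=0$ with $\lambda\ne0$. Then $r\ge2$, and $(0,0,y\lambda^T)$ is neutral for any nonzero $y$ orthogonal to $\lambda$. The other modes are analogous. □

Thus, for component matrices of full column rank, all three are essentially unique if and only if the core is unique. Each is identified up to one scalar if and only if the core is rigid.

## 3 Castling of core arrays

Suppose the frontal slices of $\underline G$ are linearly independent and $r<pq$. Let $W$ be their span. A *castling transform* of $\underline G$ in mode 3 is a $p\times q\times(pq-r)$ array $\underline G'$ whose frontal slices are a basis of $W^\perp$. The other modes are treated in the same way. The name is from [18]. In three-way analysis, Rocci and Ten Berge [17] used orthogonal complements to simplify cores.

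**Lemma 3.1** *Castling induces an isomorphism $(S,T,U)\mapsto(S^{-T},T^{-T},U')$ of the symmetry groups, and a corresponding isomorphism of the Lie algebras of generators. These maps preserve scalar triplets, triplets that are diagonalizable over $\mathbb R$, and neutral generators. For a symmetry of finite order,*

$$\operatorname{tr}U'=\operatorname{tr}S\,\operatorname{tr}T-\operatorname{tr}U. \tag{3.1}$$

**Proof.** A pair $(S,T)$ extends to a symmetry if and only if $SWT^T=W$. In that case, $U^{-T}$ is the matrix of $M\mapsto SMT^T$ on $W$. The condition is equivalent to $S^{-T}W^\perp T^{-1}=W^\perp$, which gives the isomorphism.

Similarly, $-\dot U^T$ is the matrix of $M\mapsto\dot SM+M\dot T^T$ on $W$. Hence the third matrix of a triplet inherits from the first two the properties of being scalar, being diagonalizable over $\mathbb R$ and, for generators, being zero or having imaginary eigenvalues.

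Finally, the action on $W^\perp$ is dual to the action on $\mathbb R^{p\times q}/W$. A real matrix of finite order has the same trace as its inverse, so (3.1) follows. □

Castling does not change $\mu$. Sort the size so that $p\le q\le r$, and replace $r$ by $pq-r$ if $pq/2<r<pq$. Repeating this as long as possible gives the *reduced size* $p_0\le q_0\le r_0$. The next lemma is known [3, 22].

**Lemma 3.2** *For $p,q,r\ge2$, exactly one of the following holds.*

*(a) $r_0\ge p_0q_0$, $q_0\ge2$, and $\mu\le-5$.*

*(b) The reduced size is $(2,n,n)$ with $n\ge2$, and $\mu=-4$.*

*(c) $3\le p_0\le q_0\le r_0\le p_0q_0/2$ and $\mu\ge q_0^2-9\ge0$. Here $\mu=0$ only if the reduced size is $(3,3,3)$.*

**Proof.** The reduction stops as soon as an entry equals 1, so $q_0\ge2$. If $r_0\ge p_0q_0$, then $\mu\le-p_0^2-q_0^2\le-5$. Otherwise $q_0\le r_0\le p_0q_0/2$, so $p_0\ge2$, and $p_0=2$ gives (b). On this interval $\mu$ increases with $r_0$. Hence, for $p_0\ge3$,

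$$\mu\ge\mu(p_0,q_0,q_0)=q_0^2-9+(p_0-3)(q_0^2-p_0-3)\ge q_0^2-9.$$

The sizes with $q_0=3$ are $(3,3,3)$ and $(3,3,4)$, which have $\mu=0$ and $\mu=2$. □

## 4 The minimal number of terms in a rigid CONFAC model

We call a $p\times q\times r$ core *minimal* if it is rigid, its entries are 0 and 1, and it has $p+q+r-2$ ones. In Section 4.1 we show how castling can preserve minimality. In Section 4.2 we construct minimal cores of reduced size, and in Section 4.3 we combine the two.

A position $c=(i,j)$ in a frontal slice is called a *cell*. We write $E_c=E_{ij}=e_ie_j^T$.

### 4.1 Castling of minimal cores

A nonzero entry of a core is *isolated* if no other nonzero entry has two indices in common with it. A *pivot set for mode 3* consists of one isolated entry from each frontal slice, such that their cells do not fill a row or a column of the $p\times q$ grid. Pivot sets for modes 1 and 2 are defined analogously.

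**Lemma 4.1** *Let a minimal $p\times q\times r$ core have a pivot set for mode 3, and let $r'=pq-r>\max(p,q)$. Then there is a minimal $p\times q\times r'$ core with pivot sets for modes 1 and 2.*

**Proof.** Let $c_k$ be the pivot cell of slice $k$. For each of the other $r'$ cells $c$, put

$$G'_c=E_c-\sum_k g_{c,k}\,E_{c_k}. \tag{4.1}$$

Since $g_{c_k,l}=\delta_{kl}$, these matrices are a basis of $W^\perp$. The resulting core is rigid by Lemma 3.1. It has $r'$ leading entries, and one entry $-1$ for each of the $p+q-2$ nonzero entries of $\underline G$ that are not pivots.

The leading entry of $G'_c$ is isolated. Indeed, no other new slice is nonzero at $c$. Moreover, $g_{c,k}\ne0$ implies that $c$ and $c_k$ share no row or column, because the pivot is isolated.

Every row contains a cell that is not a pivot cell. Choosing one per row gives $p$ isolated entries in distinct frontal slices. Since $q\ge2$ and $p<r'$, they fill no line of the $q\times r'$ grid. They are therefore a pivot set for mode 1. Mode 2 is analogous.

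It remains to remove the signs. The $2^{p+q+r'}$ triplets of diagonal sign matrices act on the signs of the $p+q+r'-2$ nonzero entries. By rigidity, exactly four triplets act trivially. Hence every sign pattern is reached, including the positive one. □

### 4.2 Minimal cores of reduced size

**Lemma 4.2** *Let $N_i$, $i\in\mathcal I$, be nonempty sets of columns, none of which contains another. Put $F_i=\operatorname{span}\{e_j:j\in N_i\}$ and $W_0=\operatorname{span}\{E_{ij}:i\in\mathcal I,\ j\in N_i\}$. If $SW_0T^T=W_0$ with $S,T$ nonsingular, then there is a permutation $\pi$ of $\mathcal I$ with $Se_i\propto e_{\pi(i)}$ and $TF_i=F_{\pi(i)}$.*

**Proof.** The matrix $S$ preserves the joint column space $\operatorname{span}\{e_i:i\in\mathcal I\}$ of $W_0$. For $x\ne0$ in this space, let $F(x)=\{y:xy^T\in W_0\}$. Then $F(x)=\bigcap_{x_i\ne0}F_i$ and $F(Sx)=TF(x)$. Among these subspaces, $F(x)$ is maximal under inclusion exactly when $x$ has one nonzero element. □

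**Proposition 4.3** *Let $3\le p\le q\le r\le pq/2$ and $q\ge4$, and exclude the sizes $(3,4,6)$ and $(4,4,8)$. Then there is a minimal core with pivot sets for all three modes.*

**Proof.** Put $m=\max(0,p+q-r-3)$ and $d=q-m-1$. Label the rows $u,v,1,\dots,p-2$ and the columns $0,1,\dots,d+m$.

*Construction.* We first choose sets of columns $N_1,\dots,N_{p-2}$ with $\sum_i|N_i|=r-d$ such that:

- (N1) the sets are nonempty and none contains another;
- (N2) $N_1=\{1,\dots,\nu\}$ with $1\le\nu\le d-1$;
- (N3) each set omits at least two of the columns $0,\dots,d$.

If $m>0$, then $d=r-p+2\ge2$. Let $w=r-q+1$, so that $1\le w\le d-1$ and $w+m=p-2$. Take $N_i=\{i\}$ for $i\le w$, and $N_{w+h}=\{d+h\}$ for $1\le h\le m$.

If $m=0$, then $d=q-1\ge3$ and

$$p-2\le r-d\le(p-2)(q-2).$$

For $q\ge5$, the upper bound follows from $r-d\le\lfloor(p-2)q/2\rfloor+1$. For $q=4$ it holds because two sizes were excluded. Write $r-d=\nu(p-2)-e$ with $0\le e<p-2$. Then $1\le\nu\le q-2$, and $e=0$ if $\nu=1$. For $i\le p-2-e$, let $N_i$ be the interval modulo $q$ of length $\nu$ that starts at $i$. For the remaining $i$, take the interval of length $\nu-1$ that starts at $i+1$. The skipped starting point ensures (N1).

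Next we choose $p-1+m$ triplets $(i,j,k)$ with $1\le k\le d$, called *links*. All of them satisfy

$$j\notin N_i\qquad\text{and}\qquad j\notin\{k-1,k\}. \tag{4.2}$$

- For each $i=1,\dots,p-2$, take one link $(i,j_i,k_i)$ with $j_i\le d$. Use $(j_i,k_i)=(0,d)$ if $i=1$ or $m>0$. In the other cases any choice satisfying (4.2) will do, and one exists because $d\ge3$.
- For $h=1,\dots,m$, take the link $(w+h-1,d+h,d)$.
- Take the link $(i^*,j^*,d-1)$, where $(i^*,j^*)=(1,0)$ if $m=0$ and $(i^*,j^*)=(w,d+1)$ if $m>0$.

Note that $(i^*,j^*,d)$ is also a link. Let $L_k$ be the sum of $E_{ij}$ over the links $(i,j,k)$. The frontal slices of the core are

$$M_k=E_{u,k-1}+E_{v,k}+L_k\quad(1\le k\le d),\qquad\quad E_{ij}\quad(j\in N_i). \tag{4.3}$$

These are $r$ linearly independent matrices. They contain $2d+(p-1+m)+(r-d)=p+q+r-2$ ones.

Let $W$ be their span, and suppose $SWT^T=W$. We show in four steps that $S$ and $T$ are scalar.

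*Step 1: $T$ is monomial.* Rows $u$ and $v$ of $\sum z_kM_k$ are two differently shifted copies of $z$. They are linearly independent if $z\ne0$. Hence the rank-1 matrices in $W$ span $W_0=\operatorname{span}\{E_{ij}:j\in N_i\}$, and this space is preserved. Lemma 4.2 gives $Se_i\propto e_{\pi(i)}$ and $TF_i=F_{\pi(i)}$ for $1\le i\le p-2$.

Let $S_0$ be the submatrix of $S$ in rows and columns $u,v$. By the above, $(S_0,T)$ preserves the span of the matrices $E_{u,k-1}+E_{v,k}$. In particular, $T$ preserves $\operatorname{span}(e_0,\dots,e_d)$. For $j\le d$, identify $e_j$ with the binary form $\xi^{d-j}\eta^j$. The preserved span then consists of the pairs $(\xi f,\eta f)^T$ with $f$ a form of degree $d-1$.

Put $(\ell_1,\ell_2)^T=S_0^{-1}(\xi,\eta)^T$. It follows that $(Te_{k-1},Te_k)=(\ell_1f_k,\ell_2f_k)$ for some forms $f_k$. Thus $\ell_1^{\,j}\,Te_j=\ell_2^{\,j}\,Te_0$. Taking $j=d$ shows that $\ell_1^{\,d}$ divides $Te_0$. Hence, for a constant $\lambda\ne0$,

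$$Te_j=\lambda\,\ell_1^{\,d-j}\ell_2^{\,j},\qquad j=0,\dots,d.$$

By (N2), the forms in $TF_1$ have greatest common divisor $\ell_1^{\,d-\nu}\ell_2$, and both exponents are positive. But $TF_1=F_{\pi(1)}$ is spanned by monomials. So $\ell_1$ and $\ell_2$ are multiples of $\xi$ and $\eta$, in some order.

Each column beyond $d$ forms a set $N_i$ by itself, and in that case all $N_i$ are singletons. Therefore $S_0$ and $T$ are monomial. The permutation $\sigma$ of $T$ acts on $0,\dots,d$ as the identity or as $j\mapsto d-j$, and $\sigma(N_i)=N_{\pi(i)}$.

*Step 2: $S$ is monomial.* Comparing rows $u$ and $v$ gives

$$SM_kT^T-z_kM_{\kappa(k)}\in W_0, \tag{4.4}$$

where $z_k\ne0$, and $\kappa(k)$ equals $k$ or $d+1-k$ according to $\sigma$. We have $\{\sigma(k-1),\sigma(k)\}=\{\kappa(k)-1,\kappa(k)\}$. By (4.2), both $SL_kT^T$ and $L_{\kappa(k)}$ vanish in these two columns.

For $1\le i\le p-2$, the entry of (4.4) in cell $(i,\sigma(k-1))$ is therefore $s_{iu}$ times a nonzero number. If $s_{iu}\ne0$, then $N_i$ contains $\sigma(0),\dots,\sigma(d-1)$, which contradicts (N3). In the same way $s_{iv}=0$. Hence $S$ is monomial. Since the $M_k$ vanish on the cells of $W_0$, the matrix (4.4) is zero.

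*Step 3: $S$ and $T$ are diagonal.* Only at the cell $(i^*,j^*)$ are two of the $M_k$ nonzero, so this cell is fixed. Among the columns $0,\dots,d$, row $i^*$ has links only in column 0. Hence $\sigma(0)=0$. Then $\sigma$ fixes $0,\dots,d$, the matrix $S_0$ is diagonal, and $\pi$ fixes every $i$ with $N_i\subseteq\{0,\dots,d\}$.

If $m>0$, then $\sigma$ also fixes $j^*=d+1$. Whenever $\sigma$ fixes $d+h$, the permutation $\pi$ fixes $w+h$. For $h<m$, the only link of that row beyond column $d$ lies in column $d+h+1$, which is then fixed too. By induction, all rows and columns are fixed.

*Step 4: $S$ and $T$ are scalar.* Their diagonal entries satisfy $s_it_j=z_k$ at each nonzero cell of $M_k$. In particular $z_k=s_ut_{k-1}=s_vt_k$, so $t_k/t_{k-1}=s_u/s_v=z_d/z_{d-1}$. The cell $(i^*,j^*)$ gives $z_d=z_{d-1}$. Hence $s_u=s_v$, $t_0=\dots=t_d$, and all $z_k$ are equal. The first group of links now gives $s_i=s_u$, and the second gives $t_{d+h}=t_0$. The core is rigid.

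*Pivot sets.* By (4.2), all nonzero entries other than the links are isolated.

- For mode 3, take the entries $(u,k-1,k)$ and those of the slices $E_{ij}$. Row $v$ contains no pivot, and no other row is filled.
- For mode 1, take $(u,0,1)$, $(v,d,d)$ and the entry of one slice $E_{ij}$ for each $i$. A filled line would have to contain all $p$ pivots, but the first two share no index.
- For mode 2, take the entries $(u,k-1,k)$, $(v,d,d)$ and those of the slices $E_{ij}$ with $j>d$. At most two lie in one frontal slice, and they do not all lie in one row. Since $p\ge3$ and $r\ge q$, no line is filled. □

**Lemma 4.4** *There are minimal cores of sizes $(3,3,4)$, $(3,4,6)$ and $(4,4,8)$ with pivot sets for modes 1 and 2. There is a minimal core of size $(3,3,5)$ with a pivot set for mode 1.*

**Proof.** The four cores are given in the Appendix. □

### 4.3 The number of terms

**Theorem 4.5** *Let $p,q,r$ be positive integers with $\mu>0$.*

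*(i) There is a CONFAC model of size $(p,q,r)$ with $R=p+q+r-2$ terms and a rigid core.*

*(ii) Every CONFAC model of this size with a rigid core has $R\ge p+q+r-2$.*

*(iii) Every CONFAC model of this size with a unique core has $R\ge p+q+r-2\sqrt{\mu+9}$.*

**Proof.** (i) A size with an entry at most 2 has $\mu<0$. Hence all sizes met in the reduction have entries at least 3. Run the reduction backwards. Each step creates an entry that exceeds half the product of the other two, and therefore exceeds both. Consecutive steps use different modes. By Lemma 4.1, it suffices to have a minimal core of the reduced size with a pivot set for the mode of the first step.

Proposition 4.3 provides this, except for $(3,3,4)$, $(3,4,6)$ and $(4,4,8)$. For these sizes, Lemma 4.4 covers a first step in mode 1 or 2. Castling in mode 3 does not increase the last two sizes. It takes $(3,3,4)$ to $(3,3,5)$. There we restart with the last core of Lemma 4.4, interchanging modes 1 and 2 if necessary.

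(ii) Impose $x_i+y_j+z_k=0$ for each of the at most $R$ nonzero entries $g_{ijk}$. The solutions give a space of diagonal generators of dimension at least $p+q+r-R$. The scalar generators form a space of dimension 2.

(iii) By Lemmas 2.3 and 3.1, a unique core can be castled down to the reduced size, and it remains concise throughout. The space in (ii) becomes a space of commuting, real diagonalizable generators. These are determined by their first two matrices, so its dimension is at most $p_0+q_0$. By Lemma 3.2, $p_0+q_0\le2\sqrt{\mu+9}$. □

The rigidity proofs behind (i) hold unchanged for complex $S,T,U$. The models in (i) are therefore also identified up to scalars when the component matrices are complex and have full column rank.

## 5 Examples

Let $G^{(1)},\dots,G^{(p)}$ be the $q\times r$ horizontal slices of the core, and let $N^*$ be their largest rank. The condition of [20, Theorem 4.2] for the essential uniqueness of $A$ is

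$$\operatorname{rank}\Big(\sum_i x_i\,BG^{(i)}C^T\Big)\le N^*\quad\Longrightarrow\quad x\text{ has at most one nonzero element.} \tag{5.1}$$

For $p=q=r=4$, construction (4.3) gives the ten terms

$$\begin{aligned}&(a_1\circ b_1+a_2\circ b_2+a_3\circ b_4)\circ c_1\\&+(a_1\circ b_2+a_2\circ b_3+a_3\circ b_1+a_3\circ b_4+a_4\circ b_1)\circ c_2\\&+a_3\circ b_2\circ c_3+a_4\circ b_4\circ c_4.\end{aligned} \tag{5.2}$$

Here $N^*=3$, while the sum of the first two horizontal slices has rank 2. So (5.1) fails, although component matrices of full column rank are identified up to scalars.

Condition (5.1) also forces many terms in CONFAC. Two horizontal slices that each consist of one term cannot share a row or column, since their sum would have rank at most 1. Hence (5.1) implies $R\ge2p-\min(q,r)$. For the size $(90,10,10)$, it requires at least 170 terms. Theorem 4.5 gives rigidity with 108.

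Finally, the infinite castling sequence $(3,3,4)$, $(3,3,5)$, $(3,5,12)$, $(3,12,31),\dots$ has $\mu=2$. By Theorem 4.5(iii), asking only for essential uniqueness instead of rigidity saves at most four terms for these sizes.

## 6 The sizes that allow essential uniqueness in PARALIND

Every concise array is the core of a PARALIND model, so the question is which sizes admit a unique core. If a size reduces to $(2,3,3)$, we call a mode *exceptional* when its dimension is congruent to 2 modulo 3. Other sizes have no exceptional mode. Sizes with an exceptional mode include $(2,3,3)$, $(3,18,47)$ and $(3,47,123)$. There are infinitely many, since the sequence $2,3,7,18,47,\dots$ defined by $x_{k+1}=3x_k-x_{k-1}$ is periodic modulo 3.

**Proposition 6.1** *Let $p,q,r\ge2$ and $\mu=-4$.*

*(i) No core of this size is rigid.*

*(ii) There is a concise core whose symmetries are monomial in every mode that is not exceptional.*

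*(iii) If a mode is exceptional, then every core without a neutral generator has a symmetry that is not monomial in that mode.*

**Proof.** This is proven in the Appendix. □

**Theorem 6.2** *Let $p,q,r\ge2$. A unique real core of size $(p,q,r)$ exists if and only if*

$$p^2+q^2+r^2\le pqr+4 \tag{6.1}$$

*and no mode is exceptional. A rigid real core exists if and only if $\mu\ge0$, and then it can be chosen as a CONFAC core.*

**Proof.** Suppose $\mu<-4$. Castle the core towards its reduced size. By Lemma 3.2(a), we meet either a core that is not concise, or a core whose frontal slices span $\mathbb R^{p_0\times q_0}$ with $q_0\ge2$. The former has a neutral generator by Lemma 2.3. For the latter, $\dot S=0$ and any nilpotent $\dot T\ne0$ extend to a neutral generator. Hence, by Lemma 3.1,

$$\text{every core with }\mu<-4\text{ has a neutral generator.} \tag{6.2}$$

Such a core is not unique. Proposition 6.1 settles $\mu=-4$, and Theorem 4.5 settles $\mu>0$.

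By Lemma 3.2, only $\mu=0$ remains. Lemma A.1 gives a rigid integer core of size $(3,3,3)$. Castling yields a rigid rational core of every size with $\mu=0$. Choose rational vectors with $\sum g_{ijk}x_iy_jz_k>0$. Take nonsingular rational matrices $S,T,U$ whose rows are close to $x,y,z$, respectively. Then $(S,T,U)\cdot\underline G$ is positive, and a multiple of it is a rigid CONFAC core. □

## 7 The maximal number of columns of one component matrix

We now require only $A$ to be essentially unique. The matrices $B$ and $C$ may have any number of columns and any rank. The larger root of $\mu(p,J,K)=-4$ is

$$f(J,K)=\tfrac12\Big(JK+\sqrt{(J^2-4)(K^2-4)}\Big). \tag{7.1}$$

Let $p_{\max}=f-1$ if $f$ is an integer and the first mode of $(f,J,K)$ is exceptional. Otherwise, let $p_{\max}=\lfloor f\rfloor$.

**Theorem 7.1** *Let $J,K\ge3$. Consider a real PARALIND solution in which $B$ has $J$ rows, $C$ has $K$ rows, and $A$ has full column rank $p$. If $A$ is essentially unique, then $p\le p_{\max}$. For every $I\ge p_{\max}$, equality is attained by some model with $B$ and $C$ square and nonsingular.*

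**Proof.** Suppose $p>p_{\max}$, and let $\underline H=(I_p,B,C)\cdot\underline G$. A symmetry $(S,T,U)$ of $\underline H$ gives the alternative $(AS,TB,UC)$. Hence $S$ is monomial. In particular, the horizontal slices $H^{(i)}$ are linearly independent.

After changing bases in modes 2 and 3 and deleting zero slices, we may assume that $\underline H$ is concise of size $(p,J',K')$, with $J'\le J$ and $K'\le K$. If $J'=1$ or $K'=1$, then every nonsingular $S$ occurs in a symmetry. So $J',K'\ge2$.

The function $f$ is strictly increasing in both arguments. Hence either $p>f(J',K')$, or $(p,J',K')=(f,J,K)$ with an exceptional first mode. By (6.2) and Proposition 6.1(iii), respectively, $\underline H$ has a neutral generator. Its matrix $\dot S$ is diagonal and therefore zero. Thus all $H^{(i)}$ solve

$$\dot T\,M+M\,\dot U^T=0. \tag{7.2}$$

By conciseness, $\dot T=0$ if and only if $\dot U=0$. So both are nonzero. Having imaginary eigenvalues, they are not scalar.

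Let $y_{\lambda h}$ and $z_{\lambda h}$ count the Jordan blocks with eigenvalue $\lambda$ and order at least $h$ in $\dot T$ and $-\dot U$. The solution space of (7.2) has dimension $\sum y_{\lambda h}z_{\lambda h}$; see [8, Chapter VIII]. The numbers $y_{\lambda h}$ are less than $J'$ and sum to $J'$. The numbers $z_{\lambda h}$ are less than $K'$ and sum to $K'$. Singling out one nonzero product $yz$, we obtain

$$p\le yz+(J'-y)(K'-z)\le(J'-1)(K'-1)+1=\tfrac12\big(J'K'+(J'-2)(K'-2)\big).$$

The right-hand side is at most $f(J',K')$, and strictly less if $J',K'\ge3$. This is a contradiction in both cases.

The two roots of $\mu(p,J,K)=-4$ differ by at least 5. Hence $\mu(p_{\max},J,K)\ge-4$, and the first mode of this size is not exceptional. Proposition 6.1(ii), Theorem 6.2 and Lemma 2.1 show that the bound is attained. □

For comparison, suppose that (5.1) holds. The combinations with $\sum x_i=0$ form a space of dimension $p-1$ without matrices of rank 1. It meets the matrices supported on one fixed row, or on one fixed column, only in zero. Hence (5.1) implies

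$$p\le JK-\max(J,K)+1. \tag{7.3}$$

For $J=K=n$, this is $n^2-n+1$, whereas $p_{\max}=n^2-2$. For $n\ge4$, Theorem 4.5 reaches $p=n^2-3$ with a rigid CONFAC model of $n^2+2n-5$ terms.

## 8 Discussion

For real component matrices of full column rank, Theorem 6.2 gives the exact range of sizes in which a PARALIND uniqueness theorem for all three matrices can apply. Theorem 7.1 gives the largest number of columns that any improvement of [20, Theorem 4.2] can handle, as long as $A$ has full column rank. For $\mu>0$, dense cores are not needed: a 0/1 core with $p+q+r-2$ ones already removes all ambiguity except the scalars.

Three questions remain open. For $\mu=0$, we have not determined the least number of terms of a rigid CONFAC model. For $\mu=-4$, our existence result concerns PARALIND, and we have not classified the sizes with a unique CONFAC core. Finally, the bound in Theorem 4.5(iii) is informative only when $\mu$ is small compared to $(p+q+r)^2$. The exact minimal number of terms for essential uniqueness, as opposed to rigidity, is not settled here.

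## Appendix: proofs

**Proof of Lemma 4.4.** We use that a matrix does not have rank 1 if it has a zero entry whose row and column are both nonzero.

*Size $(3,3,4)$.* Take the slices $E_{11},E_{22},E_{33}$ and $M=E_{12}+E_{13}+E_{21}+E_{23}+E_{31}$. The empty cell $(3,2)$ shows that no combination involving $M$ has rank 1. Hence a symmetry permutes the $E_{ii}$ up to scale, and $S$ and $T$ are monomial with the same permutation. This permutation fixes the empty cell, so it is the identity. The cells of $M$ connect all rows and columns, and $s_it_j$ is constant on them. Thus $S$ and $T$ are scalar. The entries $E_{ii}$ are a pivot set for modes 1 and 2.

*Size $(3,3,5)$.* Take $E_{32}$ and the four slices $E_c+E_{31}$ with $c=(1,2),(1,3),(2,1),(2,3)$. Up to the sign of row 3, this is a castling transform of the previous core. So it is rigid. The entries in cells $(1,2)$, $(2,3)$ and $(3,2)$ are a pivot set for mode 1.

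*Size $(4,4,8)$.* Take the six slices $E_{ij}$ with $i,j\le3$ and $i\ne j$, the slice $E_{44}$, and

$$M=E_{11}+E_{22}+E_{14}+E_{24}+E_{34}+E_{41}+E_{43}.$$

The empty cells are $(3,3)$ and $(4,2)$. No combination involving $M$ has rank 1, so the span of the other seven slices is preserved. Lemma 4.2, applied to rows and to columns, shows that $S$ and $T$ are monomial. Since they preserve these seven cells, their permutations are equal and fix 4. The empty cells show that they also fix 3 and 2. The cells of $M$ connect all rows and columns, so $S$ and $T$ are scalar. The entries $E_{12},E_{23},E_{31},E_{44}$ are a pivot set for modes 1 and 2.

*Size $(3,4,6)$.* Take the coefficient matrices of the six variables in

$$\begin{bmatrix}x_1&y&z&x_4\\ z&x_2&y&x_4\\ 0&z&x_3&y\end{bmatrix}. \tag{A.1}$$

Rank 1 forces $z=0$ by cell $(3,1)$, and then $y=0$ by cell $(1,3)$. The rank-1 matrices are therefore the multiples of $\alpha_je_j^T$, where $(\alpha_1,\dots,\alpha_4)=(e_1,e_2,e_3,e_1+e_2)$. Hence $T$ is monomial with some permutation $\sigma$, and $S\alpha_j\propto\alpha_{\sigma(j)}$.

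The only dependent triplet is $\alpha_1,\alpha_2,\alpha_4$. So $\sigma(3)=3$, and $S$ merely rescales row 3. This row vanishes identically only in column 1, so $\sigma(1)=1$. It follows that $S$ also merely rescales row 2. Cell $(2,1)$ shows that the new value of $z$ is a multiple of $z$. If $\sigma$ interchanged 2 and 4, then cell $(3,2)$ would make it a nonzero multiple of $y$. Hence $S$ and $T$ are diagonal.

The slices of $x_4$, $y$ and $z$ give $s_1=s_2$, $\ s_1t_2=s_2t_3=s_3t_4$ and $s_1t_3=s_2t_1=s_3t_2$. So $S$ and $T$ are scalar. The entries of $x_1,x_2,x_3$ are a pivot set for mode 1. Adding the entry in cell $(3,4)$ gives one for mode 2.

The four cores contain 8, 9, 14 and 11 ones, as required. □

The next core belongs to the family studied in [13].

**Lemma A.1** *With indices modulo 3, let $g_{iii}=1$ and $g_{i,i+1,i+2}=2$ for all $i$, let $g_{i,i+2,i+1}=1$ for $i=1,2$, and let all other entries be zero. This core is rigid over $\mathbb R$.*

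**Proof.** We have $\det\sum_ix_iG^{(i)}=9x_0x_1x_2-2x_1^3-2x_2^3$. A symmetry preserves this cubic up to a factor. The curve has one singular point, with tangents $x_1=0$ and $x_2=0$. So $x_1$ and $x_2$ are rescaled and possibly interchanged. Since $x_1^2x_2$ and $x_1x_2^2$ do not occur, $x_0$ is also only rescaled. The other modes give cubics of the same form. Hence $S,T,U$ are monomial.

The support contains exactly two sets of three entries that use every index once in each mode. Their products are 1 and 8. A monomial triplet multiplies both products by the same constant, so a symmetry cannot interchange the two sets. It follows that the three permutations equal one cyclic shift. This shift fixes the missing entry $(0,2,1)$ and is therefore trivial.

Now $s_it_ju_k=1$ on the support. The product of all $s_i,t_j,u_k$ is then 1, so this equation also holds at $(0,2,1)$. Thus it holds whenever $i+j+k\equiv0$. Hence all ratios $s_{i+1}/s_i$ and $t_{j+1}/t_j$ equal one real number $\zeta$ with $\zeta^3=1$. So $S,T,U$ are scalar. □

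**Proof of Proposition 6.1.** Let the reduced size be $(2,n,n)$. For pairwise independent vectors $v_i\in\mathbb R^2$, put

$$\underline P=\sum_{i=1}^n v_i\circ e_i\circ e_i.$$

*Reduction to $\underline P$.* We show that a $2\times n\times n$ core without a neutral generator is equivalent to some $\underline P$. View its two horizontal slices as a matrix pencil.

If the pencil is singular, its Kronecker form [8, Chapter XII] is a direct sum of pencils $M_1$ and $M_2$ of sizes $\epsilon\times(\epsilon+1)$ and $(n-\epsilon)\times(n-\epsilon-1)$. The identity $YM_2=M_1Z$, for constant $Y$ and $Z$, is a homogeneous linear system with $n-1$ more unknowns than equations. Placing a nonzero solution in the off-diagonal blocks of $\dot T$ and $-\dot U^T$ gives a nilpotent generator, which is neutral.

So the pencil is regular, and we may take its slices to be $I_n$ and $M$. Each $Y$ that commutes with $M$ gives a generator $(0,Y,-Y^T)$. If $M$ has a repeated or nonreal eigenvalue, its real Jordan form provides such a $Y\ne0$ with imaginary eigenvalues. Hence $M$ has $n$ distinct real eigenvalues, as required.

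By Lemmas 2.3 and 3.1, every core with $\mu=-4$ and no neutral generator arises from some $\underline P$ by castling and equivalence. Since $\underline P$ has nonscalar diagonal symmetries, (i) follows.

*The symmetries of $\underline P$.* By Kruskal [14], the $n$ terms of a CP decomposition are unique if the k-ranks of its three factor matrices sum to at least $2n+2$. For $\underline P$ the k-ranks are $2,n,n$. Hence its symmetry group $\Gamma$ permutes the $n$ terms. For $n=2$, the only size in the castling class is $(2,2,2)$, and $v_i=e_i$ gives a unique core.

Let $n\ge3$, and let $D$ be the normal subgroup that fixes each term. Its elements have $S$ scalar and $T,U$ diagonal. The quotient $\Gamma/D$ consists of the permutations of the points $[v_i]$ that are induced by projective transformations. In particular, $\underline P$ has no neutral generator, and its repeated castling transforms are concise.

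The group $\Gamma$ acts in each mode of such a transform. By Lemma 3.1, this space is a direct sum of real joint eigenspaces of $D$, which are permuted by $\Gamma$. Suppose that the stabilizer of each eigenspace acts monomially in some basis of that eigenspace. Choosing one eigenspace per orbit and translating its basis by coset representatives then gives a basis in which all of $\Gamma$ is monomial. Bases can be chosen independently in the three modes, so this is what we verify for (ii).

*Case $n\ge5$.* A nontrivial permutation moves some set of four indices to another set. Equality of the two cross-ratios is a nontrivial condition on the points. So $\Gamma=D$ for generic $v_i$, and the action is diagonal.

*Case $n=4$.* Take $v_i=(1,\pm2)^T,(2,\pm1)^T$. The cross-ratio is $9/25$, which differs from $-1$, $1/2$ and $2$. Hence $\Gamma/D$ is the Klein four-group. It is generated by two symmetries consisting of signed permutation matrices, in which $S$ changes one sign or swaps the coordinates. These generate a finite group $F$, and $F\cap D$ acts on each eigenspace by $\pm1$.

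Up to scalars, the stabilizer of an eigenspace thus acts through two operators $Y,Z$ for which each of $Y^2$, $Z^2$ and $(YZ)^2$ is $\pm I$. Split the eigenspace into irreducible parts. If all three squares are $-I$, each part is a copy of the quaternions, with monomial basis $x,Yx,Zx,YZx$. Otherwise, we may assume $Y^2=I$. Each part is then spanned by $x$ and $Zx$ for an eigenvector $x$ of $Y$. Since $YZ=\pm ZY$, the action is monomial.

*Case $n=3$.* Up to equivalence, $v_1+v_2+v_3=0$. Then $\Gamma=D\rtimes\mathfrak S_3$. The symmetric group $\mathfrak S_3$ acts by its two-dimensional standard representation in mode 1, and by permutation matrices in modes 2 and 3.

A 3-cycle $\gamma$ has traces $(-1,0,0)$. By (3.1), its traces after any number of castlings are $(\pm1,0,0)$ in some order. The trace of a real matrix with cube $I$ is congruent to its dimension modulo 3. So the trace of $\gamma$ is $-1$ exactly in an exceptional mode. A real monomial matrix with cube $I$ has only zeros and ones on its diagonal, and hence has nonnegative trace. This proves (iii).

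Now consider a mode with $\operatorname{tr}\gamma\ge0$. An eigenspace not fixed by $\gamma$ has a stabilizer of order at most 2 in $\mathfrak S_3$, which acts diagonally in some basis.

At most one eigenspace is fixed by $\gamma$. Indeed, let $\chi$ be the quotient of the characters of $D$ on two such eigenspaces. It is invariant under $\gamma$ and trivial on scalar triplets. For $\delta\in D$, the product of the three conjugates of $\delta$ under the powers of $\gamma$ is a scalar triplet. Hence $\chi(\delta)^3=1$, and $\chi=1$ because it is real.

If a fixed eigenspace exists, it is therefore invariant under $\mathfrak S_3$, and it carries the whole trace of $\gamma$. As this trace is nonnegative, each copy of the standard representation in it can be paired with a trivial or sign representation. Each pair is the three-dimensional permutation representation, possibly multiplied by the sign. These are monomial, which completes the proof of (ii). □
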